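\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cond}{\operatorname{cond}}

\title{How Much Noise Can a Cone Take?\\ Sharp Thresholds for Corner Recovery in Overlapping Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes of a network with overlapping communities, and words of a corpus with overlapping topics, can be embedded in a cone whose $K$ corners are the pure types. Mao, Sarkar and Chakrabarti showed that a one-class SVM finds the corners of a well-conditioned cone when every normalized point has error $\eps\le cK^{-3/2}$. We determine how far this can be improved. For their algorithm the exponent $3/2$ is exact, even when the errors come from sampling a network. For the problem itself there are two sharp thresholds. With orthonormal corners, all corners can be recovered up to $\eps=\frac12K^{-1/2}$, and almost all up to $\eps=\frac12K^{-1/4}$. Below the second threshold the minimax root mean square error is of order $\eps+\eps^{3/2}K^{1/4}$. Across it, the number of unrecoverable corners jumps from order $\sqrt K$ to order $K$. The extremal cones come from generalized quadrangles and projective planes.
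\end{abstract}

\section{Introduction}

A scientist can work in two fields, and a word such as \emph{cell} can belong to biology, telephony and crime. Overlapping clustering describes such entities as mixtures of $K$ pure types. Entities also differ in scale: some scientists write more, and some words are more common. In this paper we show that not knowing the scales puts a sharp limit, depending on $K$, on the noise under which the pure types can be found.

Our starting point is the framework of Mao, Sarkar and Chakrabarti~\cite{msc}. It covers the Mixed Membership Stochastic Blockmodel~\cite{mmsb}, its degree-corrected version (DCMMSB)~\cite{jkl}, and topic models with anchor words. In each model the rows of an ideal matrix lie in a cone, and the pure rows lie on its corners. After scaling the rows to unit length, one observes each of them up to an error $\eps$. Their algorithm, SVM-cone, separates the rows from the origin by a hyperplane and looks for the corners near it. Even for orthonormal corners, its guarantee needs $\eps\le cK^{-3/2}$. Is this the fault of the analysis, of the algorithm, or of the problem?

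Much more is known when the rows lie in a simplex. Robust corner finding goes back to Arora et al.~\cite{agkm}, and Gillis~\cite{gillis} gave matching examples for the error. The successive projection algorithm was analyzed in~\cite{gv,jkmtw}, and Barbarino and Gillis~\cite{bg} proved its error bound tight. These results take the weights of a row to sum to at most one. The weights of a unit vector in a cone can sum to $\sqrt K$, and this drives everything below. Algorithms that work directly with cones are given in~\cite{xray}. There are also minimax lower bounds for the DCMMSB under Bernoulli sampling~\cite{jk,kw,jf}, which concern sparsity and degree heterogeneity. We know of no published lower bound showing that the noise tolerance of a well-conditioned cone must decay with $K$.

We answer the question as summarized in Table~\ref{tab}. The analysis in~\cite{msc} has the right exponent. The algorithm tolerates a factor of order $K$ less noise than is possible. The remaining factor $\sqrt K$ belongs to the problem.

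\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&&\multicolumn{3}{c}{Best possible, up to constant factors}\\
\cmidrule(l){3-5}
Noise level & SVM-cone & Worst error & RMS error & Corners lost\\
\midrule
$\eps\ll K^{-3/2}$ & succeeds~\cite{msc} & $\eps$ & $\eps$ & $0$\\
$K^{-3/2}\ll\eps<\frac12K^{-1/2}$ & can fail & $\eps$ & $\eps$ & $0$\\
$\frac12K^{-1/2}<\eps<\frac12K^{-1/4}$ & can fail & $1$ & $\eps^{3/2}K^{1/4}$ & $\eps^2K$\\
$\eps>\frac12K^{-1/4}$ & can fail & $1$ & $1$ & $K$\\
\bottomrule
\end{tabular}
\caption{Recovery of $K$ orthonormal corners, for large $K$. Each sign $<$ or $>$ means separation by an arbitrary fixed factor greater than one.}
\label{tab}
\end{table}

Let us explain why a cone is harder than a simplex. Without noise, the corners are unique because a nonnegative matrix with a nonnegative inverse is a scaled permutation matrix~\cite{minc}; this is the identifiability argument of~\cite{msc}. With noise, we must ask whether an orthogonal matrix whose rows and columns have small negative parts is near a permutation matrix. Error bounds of this kind are known in optimization~\cite{jmwc,chz}, with constants that may depend on the dimension. Here that dependence is the whole question. The incidence matrix of a projective plane, for example, becomes orthogonal after a tiny constant is subtracted from every entry and the result is rescaled. Its rows and columns then have negative parts of norm about $K^{-1/4}$, and it has no large entry. This matrix is known~\cite[Section 3]{bnz}. We prove that it is asymptotically extremal, including the constant, and we find the exact order of stability below it.

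Section~\ref{sec:main} states our results for cones, and Section~\ref{sec:app} gives consequences for networks and topic models. All proofs are in the Appendix.

\section{Proposed work}\label{sec:main}

For $K\ge2$ and $\kappa\ge1$, let $\cC(K,\kappa)$ be the class of matrices $X\in\R^{K\times m}$, with any $m\ge K$, whose rows are unit vectors and for which all eigenvalues of $XX^T$ lie in $[1/\kappa,\kappa]$. The rows of $X$ are the \emph{corners} of $\cone(X)=\{X^Ta:a\ge0\}$. The matrix $X$ is called $\mathbf Y_P$ in~\cite{msc}, and $\kappa=1$ means that the corners are orthonormal. The following is the corner-finding part of the empirical cone problem of~\cite{msc}.

\begin{problem}[Corner recovery]\label{prob}
A matrix $Y\in\R^{n\times m}$ has unit rows in $\cone(X)$, and every corner is among its rows. We see a matrix $\hat Y$ with unit rows such that $\max_i\|y_i-\hat y_i\|\le\eps$. Estimate $X$ from $\hat Y$.
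\end{problem}

If such a $Y$ exists, we say that $X$ \emph{explains} $\hat Y$ at level $\eps$. We measure the worst error, the root mean square (RMS) error, and the number of lost corners:
\begin{gather*}
d_\infty(X,X')=\min_\pi\max_k\|x_k-x'_{\pi(k)}\|,\qquad
d_2(X,X')=\min_\pi\Big(\frac1K\sum_k\|x_k-x'_{\pi(k)}\|^2\Big)^{1/2},\\
d_0(X,X')=\min_\pi\#\{k:\|x_k-x'_{\pi(k)}\|>1/2\},
\end{gather*}
where $\pi$ ranges over permutations. For $p\in\{0,2,\infty\}$, the minimax risk is
\[
\cR_p=\cR_p(K,\kappa,\eps)=\inf_{\hat X}\ \sup\big\{d_p(\hat X(\hat Y),X):\ X\in\cC(K,\kappa)\text{ explains }\hat Y\text{ at level }\eps\big\}.
\]
The estimator $\hat X$ may know $K,\kappa,\eps$ and may take any amount of time.

\medskip\noindent
\textbf{Notation:} Row $i$ of a matrix $X$, written as a column, is $x_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\cond(\cdot)$ for the condition number, and $J$ for an all-ones matrix. The \emph{direction} of $a\neq0$ is $a/\|a\|$. The directions of $a$ and $b$ are at most $2\|a-b\|/\|a\|$ apart.

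\subsection{The Limit of the One-class SVM}

SVM-cone first finds $(\hat w,\hat b)$ maximizing $b$ subject to $\|w\|\le1$ and $w^T\hat y_i\ge b$ for all $i$. It then splits the slab $\{i:\hat w^T\hat y_i\le\hat b+\omega\}$ into $K$ clusters and returns a uniformly random row from each. For orthonormal corners, Condition~2 of~\cite{msc}, namely $(XX^T)^{-1}\one\ge\eta\one$, holds with $\eta=1$. Their Lemma~2.7 then applies when $\eps\le cK^{-3/2}$.

\begin{thm}[The exponent $3/2$ is exact]\label{thm:svm}
For every $K\ge7$ there is an instance of Problem~\ref{prob} with $X=I_K$ and $\eps\le10(K-1)^{-3/2}$ with the following property. For every width $\omega$ and every partition of the slab into $K$ clusters, the output $\hat X$ of SVM-cone has $d_\infty(\hat X,X)\ge0.7$ with probability at least $0.99$.
\end{thm}

The example has a decoy next to each of $K-1$ corners, leaning by about $2/K$ toward the remaining corner. A perturbation of order $K^{-3/2}$ turns the decoys into the support vectors. Their leans add up and tilt the hyperplane, so that an even mixture of two corners enters the slab before the remaining corner does.

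\subsection{The Limit of Every Method}

We now drop all restrictions on the algorithm. In the next two theorems, $\kappa\ge1$ and $\delta\in(0,1)$ are fixed, and $c,C,K_0$ are positive constants that depend only on them.

\begin{thm}[Threshold for recovering all corners]\label{thm:all}\leavevmode
\begin{enumerate}
\item[(a)] If $2\eps\le(1-\delta)(\kappa K)^{-1/2}$, then $c\eps\le\cR_\infty\le C\eps$.
\item[(b)] If $2\eps\ge(1+\delta)K^{-1/2}$ and $K\ge K_0$, then $\cR_\infty\ge0.7$.
\end{enumerate}
\end{thm}

Beyond this threshold some corners are lost, but at first only a few. Our main result describes the rest of the picture.

\begin{thm}[Rate and threshold for recovering most corners]\label{thm:most}\leavevmode
\begin{enumerate}
\item[(a)] If $2\eps\le(1-\delta)\kappa^{-1}K^{-1/4}$, then
\[
c\big(\eps+\eps^{3/2}K^{1/4}\big)\le\cR_2\le C\big(\eps+\eps^{3/2}K^{1/4}\big)
\qquad\text{and}\qquad\cR_0\le C\eps^2K .
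\]
If in addition $2\eps\ge(1+\delta)K^{-1/2}$ and $K\ge K_0$, then $\cR_0\ge\eps^2K/8$.
\item[(b)] If $2\eps\ge(1+\delta)K^{-1/4}$ and $K\ge K_0$, then $\cR_2\ge0.7$ and $\cR_0\ge0.49K$.
\end{enumerate}
\end{thm}

For $\kappa=1$ the two parts of each theorem meet. At $\eps=0.49K^{-1/4}$ the best RMS error is of order $K^{-1/8}$, while at $\eps=0.51K^{-1/4}$ it is at least $0.7$ for large $K$. For any fixed $\kappa$, the exponents are the same. Every lower bound uses orthonormal corners, $m=K$ and $n=2K$, and also holds for the expected loss of a randomized estimator. Every upper bound is attained by returning any member of $\cC(K,\kappa)$ that explains the data.

\begin{rem}
Neither threshold exists for a simplex. Suppose that convex combinations $X^T\phi$ of orthonormal corners are observed with error $\eps$, without normalization. Keep the rows of observed norm at least $1-\eps$. All corners are kept, and each kept row has $\max_k\phi_k\ge\|\phi\|^2\ge1-4\eps$. So all corners are found to accuracy $O(\eps)$ once $\eps$ is below an absolute constant.
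\end{rem}

The proofs start from the usual two-point principle of optimal recovery~\cite{mr}. Define
\[
\gap(X,X')=\max\Big\{\max_i\dist(x'_i,\cone(X)),\ \max_j\dist(x_j,\cone(X'))\Big\}.
\]

\begin{lem}[Cones with a small gap explain the same data]\label{lem:gap}
If $X$ and $X'$ explain the same $\hat Y$ at level $\eps$, then $\gap(X,X')\le2\eps$. Conversely, if $\gap(X,X')<1$ and $\arcsin\gap(X,X')\le2\eps$, then both explain some $\hat Y$ with $2K$ rows at level $\eps$.
\end{lem}

The upper bounds therefore follow from a stability theorem for pairs of cones.

\begin{thm}[Cones with a small gap share their corners]\label{thm:stab}
Let $X,X'\in\cC(K,\kappa)$ have the same number of columns, and let $\gap(X,X')\le\nu$.
\begin{enumerate}
\item[(a)] If $\nu\le(1-\delta)(\kappa K)^{-1/2}$, then $d_\infty(X,X')\le C\nu$.
\item[(b)] If $\nu\le(1-\delta)\kappa^{-1}K^{-1/4}$, then $d_2(X,X')^2\le C(\nu^2+\nu^3\sqrt K)$ and $d_0(X,X')\le C\nu^2K$.
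\end{enumerate}
Here $C$ depends only on $\kappa$ and $\delta$.
\end{thm}

To prove it, we express a corner of one cone in the other cone, and then back again. A typical corner has weights summing to at most about $1+\nu\sqrt K$, so the round trip has error about $\nu+\nu^2\sqrt K$. Nonnegative weights cannot cancel. For orthonormal corners, an error below one therefore forces a large weight in both directions, which explains the threshold. A second use of nonnegativity bounds all the other weights and gives the rate.

\subsection{The Extremal Cones}

For an orthogonal matrix $Q$, the number $\gap(I,Q)$ is the largest norm of the negative part of a row or column of $Q$. We use three families. The first exchanges a corner with the center of the opposite face.

\begin{lem}[A reflection hides one corner]\label{lem:swap}
For every $h\ge1$ there is an orthogonal matrix $Q$ of order $h+1$ with $\gap(I,Q)\le h^{-1/2}$ and with a row whose entries are all at most $h^{-1/2}$.
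\end{lem}

Direct sums of these reflections lose order $\eps^2K$ corners, but their RMS displacement is only of order $\eps$. To do better, we move every corner a little. We reflect in an eigenspace of a generalized quadrangle of order $(q,q^2)$, with each point repeated $h$ times. The eigenspace is classical~\cite{cgs,pt}.

\begin{lem}[A quadrangle blurs every corner]\label{lem:gq}
For every prime power $q$ and every $h\ge1$ there is an orthogonal matrix $Q$ of order $(q+1)(q^3+1)h$ with $\gap(I,Q)^2\le8/(q^2h)$ and with $\|Q^Te_i-e_j\|^2\ge1/(qh)$ for all $i,j$.
\end{lem}

The third family is the matrix from~\cite{bnz} described in the Introduction.

\begin{lem}[A plane hides every corner]\label{lem:plane}
For every prime power $q$ there is an orthogonal matrix $Q$ of order $q^2+q+1$ with $\gap(I,Q)\le q^{-1/2}$ and with all entries at most $q^{-1/2}$.
\end{lem}

In the data set that Lemma~\ref{lem:gap} builds from this matrix, every row is pure under one explanation and is spread evenly over $q+1$ corners under the other. So the memberships are as ambiguous as the corners.

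\section{Applications}\label{sec:app}

In the applications of~\cite{msc}, $Y$ is the row-normalized projector $VV^T$ onto the top $K$ eigenvectors of a population matrix. One might hope that this structure, or the randomness of the noise, removes the obstacles at $K^{-3/2}$ and $K^{-1/2}$. We show that the first obstacle survives both, and that the second survives the eigenvector structure.

\subsection{Network models}

A DCMMSB has population matrix $P=\rho\Gamma\Theta B\Theta^T\Gamma$. Here $\Gamma$ is positive diagonal, the rows of $\Theta$ are probability vectors, and each community has a pure node. The adjacency matrix $A$ is symmetric, with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Let $\hat V$ hold its top $K$ eigenvectors, and let $\hat Y$ be the row-normalized $\hat V\hat V^T$.

\begin{thm}[SVM-cone fails under sampling noise]\label{thm:net}
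For every $K\ge21$ and every $D_0$ there is a DCMMSB with $B=I$, with $\cond(\Theta^T\Gamma^2\Theta)\le1+6/(K-1)$, and with all expected degrees at least $D_0$, such that the following holds with probability at least $0.9$ over $A$. The row-wise error satisfies
\[
\max_i\|y_i-\hat y_i\|\le32(K-1)^{-3/2},
\]
and SVM-cone fails on $\hat Y$ in the sense of Theorem~\ref{thm:svm}.
\end{thm}

\begin{thm}[Two nodes that row-wise bounds cannot tell apart]\label{thm:nodes}
For every $K\ge21$ there is a DCMMSB with $B=I$ and $\cond(\Theta^T\Gamma^2\Theta)\le4$ that has the following two nodes. One is pure, and the other is spread evenly over the remaining $K-1$ communities. Exchanging their parameters moves every row of $Y$ by at most $5(K-1)^{-1/2}$.
\end{thm}

Thus a bound on $\max_i\|y_i-\hat y_i\|$ that exceeds $5(K-1)^{-1/2}$ cannot by itself give per-node consistency, for any method applied to $\hat Y$.

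\begin{rem}
These networks have strongly heterogeneous degrees, and their memberships are not Dirichlet. They limit what can be deduced from the row-wise error and the conditioning. They are not lower bounds on the density $\rho$ in Theorem~3.2 of~\cite{msc}.
\end{rem}

\subsection{Topic models}

In a topic model whose topic-document matrix has rank $K$, the columns of $V$ span the column space of the word-topic matrix $T$. The construction for Theorem~\ref{thm:nodes} also gives a matrix $T$ with anchor words and $\cond(T^TT)\le4$. Exchanging an anchor word with a word that is equally likely in the other $K-1$ topics again moves every row of $Y$ by at most $5(K-1)^{-1/2}$.

\section{Conclusions}

For well-conditioned cones, the noise tolerance of SVM-cone is of order $K^{-3/2}$. The best possible tolerance is of order $K^{-1/2}$ for all corners and $K^{-1/4}$ for most corners. We found the minimax errors below these thresholds, and the exact threshold constants for orthonormal corners. Two questions remain open here. Our optimal estimator is a search over cones, and we do not know whether the threshold $K^{-1/4}$ can be reached in polynomial time. Also, we have not realized the quadrangle and plane examples as eigenvectors of networks with bounded $\cond(\Theta^T\Gamma^2\Theta)$, so the RMS error may be smaller on that subclass.

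\section*{Appendix}
\appendix

\section{From estimation to pairs of cones}\label{app:pairs}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $Y,Y'$ be the ideal matrices of two explanations of $\hat Y$. Each corner of $X$ equals some $y_i$, which is within $2\eps$ of $y_i'\in\cone(X')$. By symmetry, $\gap(X,X')\le2\eps$.

Conversely, let $x$ be a corner of either cone, and let $p$ be its nearest point in the other cone. Then $p\perp x-p$ and $p\ne0$. So the direction $z$ of $p$ makes an angle $\varphi=\arcsin\|x-p\|\le2\eps$ with $x$. Add to $\hat Y$ the midpoint of the arc from $x$ to $z$. Its distance from each of them is $2\sin(\varphi/4)\le\eps$. The cone with corner $x$ explains this row by $x$, and the other cone explains it by $z$. Do this for all $2K$ corners.
\end{proof}

By the first part, Theorem~\ref{thm:stab} with $\nu=2\eps$ gives all upper bounds in Theorems~\ref{thm:all} and~\ref{thm:most}.

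For the lower bounds, call an orthogonal $K\times K$ matrix $Q$ \emph{admissible} if $\gap(I,Q)<1$ and $\arcsin\gap(I,Q)\le2\eps$. For $\eps<1$ it suffices that $\gap(I,Q)\le\eps$. An estimator gives a single answer $\hat X$ on the data that both $I$ and $Q$ explain. Hence
\begin{equation}\label{eq:twopoint}
\cR_\infty\ge\tfrac12d_\infty(I,Q),\qquad\cR_2\ge\tfrac12d_2(I,Q),\qquad
\cR_0\ge\tfrac12\#\{i:\max_jQ_{ij}<\tfrac12\}.
\end{equation}
The first two bounds are the triangle inequality. For the third, note that $\|Q^Te_i-e_j\|^2=2-2Q_{ij}$, so each counted row is at distance more than $1$ from every row of $I$. Composing the two optimal matchings through $\hat X$ leaves at most $d_0(\hat X,I)+d_0(\hat X,Q)$ pairs at distance more than $1$.

\section{Stability of the corners}

We prove Theorem~\ref{thm:stab}. Constants depend only on $\kappa$ and $\delta$. Since $d_2,d_\infty\le2$ and $d_0\le K$, we may assume that $\nu$ is smaller than any required constant.

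\subsection{The round trip}

Project each corner onto the other cone, and write
\[
X'=GX+R,\qquad X=G'X'+R',\qquad G,G'\in\R_{\ge0}^{K\times K},
\]
where all rows of $R$ and $R'$ have norm at most $\nu$. The projection $X^Tg_i$ has norm in $[1-\nu,1]$. Therefore
\begin{equation}\label{eq:rows}
(1-\nu)/\sqrt\kappa\le\|g_i\|\le\sqrt\kappa,\qquad s_i:=\|g_i\|_1\ge1-\nu,
\end{equation}
and the same bounds hold for the rows $g'_j$ of $G'$.

Let $X^+=X^T(XX^T)^{-1}$, so that $XX^+=I$ and $\|X^+\|\le\sqrt\kappa$. Define $X'^+$ likewise. Then $G=(X'-R)X^+$ and $G'=(X-R')X'^+$. With $t=X'X^+\one$, we get
\begin{equation}\label{eq:l1}
s_i\le|t_i|+\nu\sqrt{\kappa K},\qquad\|t\|\le\kappa\sqrt K,\qquad\|G'\|\le\kappa+\nu\sqrt{\kappa K}.
\end{equation}
Put $E=GG'-I$. Substituting one decomposition into the other gives
\begin{equation}\label{eq:E}
E=-(R+GR')X'^+,\qquad\xi_i:=\|e_i^TE\|\le\sqrt\kappa\,\nu(1+s_i).
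\end{equation}

\begin{lem}[Corners have partners]\label{lem:partner}
Let $a=\delta/(8\kappa^{5/2})$. If $\xi_i\le(1-\delta/2)/\kappa$, then some index $j=j(i)$ has $G_{ij}\ge a$ and $G'_{ji}\ge a$.
\end{lem}

\begin{proof}
By nonnegativity and~\eqref{eq:rows},
\[
\xi_i^2\ge\sum_{l\ne i}\Big(\sum_jG_{ij}G'_{jl}\Big)^2
\ge\sum_jG_{ij}^2\big(\|g'_j\|^2-(G'_{ji})^2\big)
\ge\frac{(1-\nu)^4}{\kappa^2}-\sum_j(G_{ij}G'_{ji})^2 .
\]
We have $\xi_i^2\le(1-3\delta/4)/\kappa^2$, and $(1-\nu)^4\ge1-\delta/2$ for small $\nu$. So the last sum is at least $\delta/(4\kappa^2)$. Since $\sum_jG_{ij}G'_{ji}=1+E_{ii}\le2$, some product $G_{ij}G'_{ji}$ is at least $\delta/(8\kappa^2)$. Each of its factors is at most $\sqrt\kappa$.
\end{proof}

For $i$ with partner $j$, let $b_i=g'_j-G'_{ji}e_i\ge0$ collect the other weights of $x_j$. By nonnegativity,
\begin{equation}\label{eq:dom}
E_{il}\ge a\,(b_i)_l\quad\text{for all }l\ne i,\qquad(b_i)_i=0 .
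\end{equation}
Also $\|x_j-G'_{ji}x'_i\|\le\sqrt\kappa\|b_i\|+\nu$. Passing to directions,
\begin{equation}\label{eq:D}
\Delta_i:=\min_k\|x'_i-x_k\|\le2\sqrt\kappa\|b_i\|+2\nu .
\end{equation}

It is enough to bound the $\Delta_i$. Indeed, put $\tau=1/(2\sqrt\kappa)$. Distinct corners of $X'$ are at least $\sqrt{2/\kappa}>2\tau$ apart. So the corners with $\Delta_i\le\tau$ have distinct nearest corners in $X$. Extend this assignment to a permutation. Every other corner is matched at distance at most $2\le2\Delta_i/\tau$. Thus
\begin{equation}\label{eq:match}
d_\infty\le C\max_i\Delta_i,\qquad d_2^2\le\frac CK\sum_i\Delta_i^2,\qquad d_0\le\#\{i:\Delta_i>\tau\}.
\end{equation}

\subsection{All corners}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(a)]
Sum row $i$ of $GG'$. By~\eqref{eq:rows} and~\eqref{eq:E},
\[
(1-\nu)s_i\le e_i^TGG'\one\le1+\sqrt K\xi_i\le1+(1-\delta)(1+s_i).
\]
For $\nu\le\delta/2$ this gives $s_i\le4/\delta$, and hence $\xi_i\le C\nu$. So for small $\nu$, Lemma~\ref{lem:partner} applies to every $i$. By~\eqref{eq:dom}, $\|b_i\|\le\xi_i/a\le C\nu$. Now use~\eqref{eq:D} and~\eqref{eq:match}.
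\end{proof}

\subsection{Most corners}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(b)]
By~\eqref{eq:l1}, \eqref{eq:E} and the assumption on $\nu$,
\[
\xi_i\le\kappa\nu^2\sqrt K+\sqrt\kappa\,\nu(1+|t_i|)\le\frac{1-\delta}\kappa+\sqrt\kappa\,\nu(1+|t_i|).
\]
Assume $\sqrt\kappa\,\nu\le\delta/(4\kappa)$, and call $i$ \emph{good} if $\sqrt\kappa\,\nu|t_i|\le\delta/(4\kappa)$. Since $\|t\|^2\le\kappa^2K$, at most $C\nu^2K$ indices are not good. Every good index has a partner by Lemma~\ref{lem:partner}. Since $\|g'_j\|^2\le\kappa$, each $j$ is the partner of at most $\kappa/a^2$ indices.

We now separate the terms of $E$ that are linear and quadratic in the residuals. Insert $G=(X'-R)X^+$ into~\eqref{eq:E} to get
\[
E=E_1+RX^+Z,\qquad E_1=-(R+X'X^+R')X'^+,\qquad Z=R'X'^+ .
\]
Both $\|E_1\|_F^2$ and $\|Z\|_F^2$ are at most $C\nu^2K$. For good $i$, test row $i$ of $E$ against $b_i$. By~\eqref{eq:dom},
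\[
a\|b_i\|^2\le e_i^TEb_i\le\|e_i^TE_1\|\,\|b_i\|+\sqrt\kappa\,\nu\|Zb_i\|,
\]
and therefore
\begin{equation}\label{eq:b}
\|b_i\|^2\le C\big(\|e_i^TE_1\|^2+\nu\|Zb_i\|\big).
\end{equation}
Next, $\|Zb_i\|\le\|Zg'_{j(i)}\|+\sqrt\kappa\|Ze_i\|$. Each partner is used a bounded number of times, so~\eqref{eq:l1} gives
\begin{equation}\label{eq:Zb}
\sum_{i\text{ good}}\|Zb_i\|^2\le C\big(\|Z(G')^T\|_F^2+\|Z\|_F^2\big)\le C\nu^2K(1+\nu^2K).
\end{equation}
Sum~\eqref{eq:b} and apply the Cauchy--Schwarz inequality:
\[
\sum_{i\text{ good}}\|b_i\|^2\le C\nu^2K+C\nu\sqrt K\cdot\nu\sqrt K(1+\nu\sqrt K)\le CK(\nu^2+\nu^3\sqrt K).
\]
The other indices contribute at most $C\nu^2K$ to $\sum_i\Delta_i^2$. With~\eqref{eq:D} and~\eqref{eq:match}, this proves the bound on $d_2$.

Finally, let $\nu\le\tau/4$. If $i$ is good and $\Delta_i>\tau$, then $\|b_i\|\ge c$ by~\eqref{eq:D}. By~\eqref{eq:b}, either $\|e_i^TE_1\|\ge c'$ or $\nu\|Zb_i\|\ge c'$. By~\eqref{eq:Zb}, the number of such $i$ is at most $C(\nu^2K+\nu^4K+\nu^6K^2)$. This is at most $3C\nu^2K$, because $\nu\le1$ and $\nu^4K\le1$.
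\end{proof}

\section{Lower bounds for every method}

\subsection{The three constructions}

From here on, $\R^{h+1}$ has basis $e_0,\dots,e_h$, and we write $\one_h=e_1+\dots+e_h$ and $u=\one_h/\sqrt h$.

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $Q=I-(e_0-u)(e_0-u)^T$, the reflection that exchanges $e_0$ and $u$. It is symmetric, and its row $0$ is $u$. Every other row has exactly $h-1$ negative entries, each equal to $-1/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gq}]
We use the following fact~\cite{pt}. For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph has $v=(q+1)(q^3+1)$ vertices and is strongly regular of degree $q(q^2+1)$. Adjacent vertices have $q-1$ common neighbors, and nonadjacent vertices have $q^2+1$.

Let $A$ be its adjacency matrix. Each vertex has $q^4$ non-neighbors. The eigenvalues of $A$ on $\one^\perp$ solve $x^2+(q^2-q+2)x-(q-1)(q^2+1)=0$, so they are $q-1$ and $-(q^2+1)$. Put
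\[
F=I-\frac1qA+\frac1{q^2}(J-I-A),\qquad f=\frac q{(q+1)^2}.
\]
On $\one$ and on the two other eigenspaces, $F$ acts as
\[
1-(q^2+1)+q^2=0,\qquad1-\frac{q-1}q-\frac1q=0,\qquad1+\frac{q^2+1}q+1=\frac1f .
\]
So $fF$ is an orthogonal projector, and so is $fF\otimes J_h/h$. Hence
\[
Q=I-\frac{2f}h\,F\otimes J_h
\]
is symmetric and orthogonal. Each row has diagonal entry $1-2f/h\ge1/2$. It has $h-1$ entries $-2f/h$ and $hq^4$ entries $-2f/(hq^2)$. Its other entries equal $2f/(hq)\in(0,1/2)$. Thus
\[
\gap(I,Q)^2=\frac{4f^2}{h^2}(2h-1)\le\frac8{q^2h}.
\]
The largest entry of each row is the diagonal one, so $2-2Q_{ij}\ge4f/h\ge1/(qh)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
The incidence matrix $A$ of the projective plane over $\mathbb F_q$ has order $v=q^2+q+1$. It has $q+1$ ones in every row and column, and $AA^T=qI+J$. Put
\[
\beta=\frac1{q+1+\sqrt q},\qquad Q=\frac{A-\beta J}{\sqrt q}.
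\]
Since $\beta v=q+1-\sqrt q$, we have $1-2\beta(q+1)+\beta^2v=0$, so $QQ^T=I$. Each row and column has $q^2$ negative entries, equal to $-\beta/\sqrt q$. Hence $\gap(I,Q)=\beta\sqrt q\le q^{-1/2}$. The positive entries equal $(1-\beta)/\sqrt q$.
\end{proof}

\subsection{Choice of parameters}

The gap of a direct sum is the largest gap of its blocks. We pad with an identity block to reach order $K$, and apply~\eqref{eq:twopoint}. In part (a) of both Theorems~\ref{thm:all} and~\ref{thm:most}, we have $\eps\le1/2$ and $\eps^4K\le1$.

\paragraph{The term $\eps$.}
Take $\lfloor K/2\rfloor$ planar rotations by the angle $\varphi=\min\{2\eps,\pi/4\}\ge\eps$. The gap is $\sin\varphi$, so their sum is admissible. At least half of its rows are at distance at least $2\sin(\varphi/2)$ from every row of $I$. Hence $\cR_\infty\ge\cR_2\ge c\eps$.

\paragraph{The term $\eps^{3/2}K^{1/4}$.}
If $\eps\sqrt K\le12$, the previous bound suffices. Otherwise choose a power of two $q\ge2$ with $\eps\sqrt K/12<q\le\eps\sqrt K/6$. Then $q\eps\le1$, so $h=\lceil8/(q\eps)^2\rceil\le9/(q\eps)^2$. The matrix of Lemma~\ref{lem:gq} has gap at most $\eps$ and order at most $2q^4h\le18q^2/\eps^2\le K/2$. Use enough copies to fill at least half of the coordinates. Then
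\[
d_2(I,Q)^2\ge\frac1{2qh}\ge\frac{q\eps^2}{18}\ge\frac{\eps^3\sqrt K}{216}.
\]

\paragraph{The first threshold.}
Let $2\eps\ge(1+\delta)K^{-1/2}$. For large $K$, the matrix of Lemma~\ref{lem:swap} with $h=K-1$ is admissible. It gives $\cR_\infty\ge\frac12(2-2h^{-1/2})^{1/2}\ge0.7$ and $\cR_0\ge1/2$.

\paragraph{The number of lost corners.}
For $\eps\le1/2$, take $h=\lceil\eps^{-2}\rceil+1\ge5$ in Lemma~\ref{lem:swap}. The block has gap at most $\eps$ and order at most $2\eps^{-2}$, and one of its rows has all entries below $1/2$. Taking copies gives $\cR_0\ge\frac12\lfloor\eps^2K/2\rfloor$. Together with $\cR_0\ge1/2$, this gives $\cR_0\ge\eps^2K/8$.

\paragraph{The second threshold.}
Let $2\eps\ge(1+\delta)K^{-1/4}$, and let $q$ be the largest prime with $v=q^2+q+1\le K$. By the prime number theorem, $q=(1-o(1))\sqrt K$. So for large $K$ the padded matrix of Lemma~\ref{lem:plane} is admissible. It satisfies $d_2(I,Q)^2\ge(v/K)(2-2q^{-1/2})=2-o(1)$, and $v=(1-o(1))K$ of its rows have all entries below $1/2$. Hence $\cR_2\ge0.7$ and $\cR_0\ge0.49K$.

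\medskip
This completes the proofs of Theorems~\ref{thm:all} and~\ref{thm:most}.\qed

\section{Failure of the one-class SVM}

Let $h=K-1\ge6$. For $1\le k\le h$ define
\[
z_k(s,t)=e_k-\frac{1-s}h\one_h+te_0,\qquad\text{so that}\qquad\|z_k(s,t)\|^2=1+\frac{s^2-1}h+t^2 .
\]

\begin{lem}[Decoys tilt the hyperplane]\label{lem:tilt}
Let $0<s_1\le1$, $s_0=s_1/(1+5/h)$ and $t=2s_0/h$. Let $\mu$ be the direction of $z_1(s_1,0)+z_2(s_1,0)$. Consider a finite list that contains the direction of $z_k(s_0,t)$ for every $k$, and whose members are all directions of
\[
e_0,\qquad u,\qquad\mu,\qquad z_k(s_1,0),\qquad\text{or}\qquad z_k(s,t)\ \text{ with }s_0\le s\le2 .
\]
There is $\vartheta=\vartheta(h,s_1)>0$ with the following property. If every member is moved by at most $\vartheta$, then any slab of the SVM that contains a copy of $e_0$ contains all copies of $\mu$.
\end{lem}

\begin{proof}
Let $g=2e_0+\one_h$, and call $g^Ty$ the score of a unit vector $y$. The direction of $z_k(s,t)$ has score $\psi(s,t)=(s+2t)/\|z_k(s,t)\|$. The derivative in $s$ has the sign of $1-1/h+t^2-2st/h$, which is positive for $s\le2$. Moreover,
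\[
\psi_0:=\psi(s_0,t)\le\frac{s_0(1+4/h)}{\sqrt{1-1/h}}\le s_0(1+5/h)=s_1\le\psi(s_1,0).
\]
The middle inequality is equivalent to $h^2-h-25\ge0$. The scores of $e_0$ and $u$ are $2$ and $\sqrt h$. The score of $\mu$ is $2s_1/\sqrt{2-4(1-s_1^2)/h}$, which lies in $[\sqrt2s_1,\sqrt2]$. So the smallest score is $\psi_0$.

The vectors $z_k(s_0,t)$ have equal norms and average $(s_0/h)g$. Hence their directions average to $\psi_0g/\|g\|^2$. After the perturbation, the normal $g/\|g\|$ shows that $\hat b\ge\psi_0/\|g\|-\vartheta$. Averaging the constraints of these $h$ members gives $\hat b\le\psi_0\hat w^Tg/\|g\|^2+\vartheta$. Therefore
\[
\hat w^Tg/\|g\|\ge1-2\vartheta\|g\|/\psi_0 .
\]
So $\hat w\to g/\|g\|$ as $\vartheta\to0$, uniformly over lists. The claim follows from $\sqrt2<2$.
\end{proof}

Suppose now that the corners are $e_0$ and the directions of $z_k(s_1,0)$. Their pairwise inner products are nonpositive, so $\mu$ is at distance at least $\sqrt{2-\sqrt2}>0.76$ from all of them. Every member of the list other than $e_0$ has coordinate $0$ below $0.4$, so it is at distance more than $1$ from $e_0$. Suppose also that there are at least $100K$ times as many copies of $\mu$ as other members.

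If the slab has no copy of $e_0$, that corner is missed. Otherwise the slab has all copies of $\mu$, and one of the $K$ clusters holds at least a $1/K$ fraction of them. A random member of that cluster is a copy of $\mu$ with probability at least $100/101$. In both cases,
\begin{equation}\label{eq:fail}
d_\infty(\hat X,X)\ge0.7\quad\text{with probability at least }0.99 .
\end{equation}
This remains true if the members and the corners are perturbed by a sufficiently small amount, depending only on $h$ and $s_1$.

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Take $s_1=1$. The rows of $Y$ are $e_0,\dots,e_h$, the directions of $z_k(1,t)=e_k+te_0$ for $1\le k\le h$, and $200K^2$ copies of $\mu$. To form $\hat Y$, replace each $z_k(1,t)$ by $z_k(s_0,t)$. This moves its direction by at most $2(1-s_0)/\sqrt h\le10h^{-3/2}$. Now apply~\eqref{eq:fail}.
\end{proof}

\section{Network and topic models}

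We describe a network by giving node $i$ a nonzero \emph{type} $\ell_i\in\R_{\ge0}^K$ and setting $P=\rho LL^T$, where $L$ has rows $\ell_i$. This is a DCMMSB with $B=I$, $\Gamma_{ii}=\|\ell_i\|_1$ and $\Gamma\Theta=L$. Rescaling $\Gamma$ and $\rho$ gives the normalization $\sum_i\Gamma_{ii}=n$ of~\cite{msc}. Since $Y$ depends only on the range of $P$, we may take $V=L(L^TL)^{-1/2}$.

\subsection{Sampling noise}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix $K$ and put
\[
h=K-1,\quad\sigma=5/h,\quad\lambda=2\log K,\quad s_1=(1+\sigma)^{-1/2},\quad s_0=(1+\sigma)^{-3/2},\quad t=2s_0/h .
\]
For large $D\ge D_0$, let $H=D\sigma/(h\lambda)\ge1$ and $\rho=1/(hH^2)$. For large $N$, take the following nodes.
\begin{center}
\begin{tabular}{lll}
\toprule
Nodes & Type & Number\\
\midrule
pure & $e_k$ & $N$ for each $0\le k\le h$\\
hubs & $H\one_h$ & $\lfloor\rho\sigma N\rfloor$\\
mixed & $(e_1+e_2)/D$ & $200K^2N$\\
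decoys & $\frac D{\rho N}(e_k+te_0)$ & $K^3$ for each $1\le k\le h$\\
\bottomrule
\end{tabular}
\end{center}
We let $N\to\infty$ with $D$ fixed, and then let $D\to\infty$. For large $N$, all entries of $P$ are at most $1$, all expected degrees are at least $D$, and at most $2KN$ nodes are not of the mixed type. Moreover $L^TL/N\to S_D$ as $N\to\infty$, where $S_D\to S=I+\sigma uu^T$ as $D\to\infty$. This gives the bound on the condition number. Note that
\begin{equation}\label{eq:white}
S^{-\alpha}z_k(s,t')=z_k\big((1+\sigma)^{-\alpha}s,\,t'\big)\quad\text{for all }\alpha,s,t'.
\end{equation}

\emph{Eigenvectors for fixed $D$.} We use two standard bounds: $\|A-P\|=O_P(\sqrt n)$~\cite{lr}, and $\|\hat VO-V\|_F\le\sqrt{8K}\,\|A-P\|/\lambda_K(P)$ for some orthogonal $O$~\cite{yws}. Both $n$ and $\lambda_K(P)$ are of order $N$. So $\tilde V=\hat VO$ satisfies $\|\tilde V-V\|_F=O_P(N^{-1/2})$, and
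\begin{equation}\label{eq:eig}
\tilde V=A\tilde V\Lambda^{-1},\qquad\Lambda=\tilde V^TA\tilde V=\rho N(S_D+o_P(1)).
\end{equation}
Write $A\tilde V=PV+(A-P)V+A(\tilde V-V)$. The first term equals $\rho VL^TL$. All rows of the second are $O_P(\sqrt{\log N})$, by Hoeffding's inequality and a union bound. All rows of the third have norm at most $\sqrt n\,\|\tilde V-V\|=O_P(1)$. Hence, uniformly over all nodes,
\begin{equation}\label{eq:core}
\sqrt N\,\tilde v_j=S_D^{-1/2}\ell_j+o_P(1).
\end{equation}
This determines the limiting directions of all nodes except the decoys. A decoy $i$ has $O_P(1)$ neighbors, so~\eqref{eq:eig} and~\eqref{eq:core} give
\begin{equation}\label{eq:decoy}
\rho N^{3/2}\tilde v_i=S_D^{-3/2}\sum_jA_{ij}\ell_j+o_P(1).
\end{equation}
With probability tending to one, no two decoys are adjacent. The numbers of neighbors of each other type, over all decoys, converge jointly to independent Poisson variables. For a decoy of group $k$, the means are $D$ for type $e_k$, $Dt$ for type $e_0$, $\rho\sigma DH=\lambda$ for hubs, at most $200K^2$ for mixed nodes, and zero otherwise.

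\emph{The limit $D\to\infty$.} Let $c_i$ be the number of hubs adjacent to decoy $i$. By the law of large numbers for Poisson variables, and since $H/D=\sigma/(h\lambda)$,
\[
D^{-1}\sum_jA_{ij}\ell_j-z_k(1+\sigma c_i/\lambda,\,t)\to0
\]
in probability in the iterated limit. By~\eqref{eq:white} and~\eqref{eq:decoy}, the direction of $\tilde v_i$ approaches that of $z_k(s^{(i)},t)$, where $s^{(i)}=s_0(1+\sigma c_i/\lambda)$. The direction of $v_i$ approaches that of $z_k(s_1,t)$. For each other node, the directions of $v_j$ and $\tilde v_j$ have the same limit, which is $e_0$, $u$, $\mu$ or the direction of $z_k(s_1,0)$.

A Poisson variable of mean $\lambda$ is zero with probability $K^{-2}$. It is at least $4\lambda$ with probability at most $e^{-\lambda}(e/4)^{4\lambda}\le K^{-5}$. So, with limiting probability at least $1-Ke^{-K}-1/K>0.95$, every group contains a decoy with $c_i=0$, and all decoys have $c_i\le4\lambda$.

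On this event $s_0\le s^{(i)}\le2$, and the limiting directions form a list as in Lemma~\ref{lem:tilt}. The rows $\hat y_i=\tilde V\tilde v_i/\|\tilde v_i\|$ are an isometric image of the directions of the $\tilde v_i$. Also $y_i=Vv_i/\|v_i\|$ and $\|\tilde V-V\|\to0$. So~\eqref{eq:fail} applies. Finally $|s^{(i)}-s_1|\le3\sigma$, and hence
\[
\max_i\|y_i-\hat y_i\|\le\frac{6\sigma/\sqrt h}{\sqrt{1-1/h}}+o_P(1)\le31h^{-3/2}+o_P(1).
\]
Taking $D$ large, and then $N$ large, completes the proof.
\end{proof}

\subsection{Exchanging two nodes or two words}

\begin{proof}[Proof of Theorem~\ref{thm:nodes}]
Let $h=K-1$ and $\rho=1/2$, and let $\tau>0$ be small. Take one node of type $e_0$ and one of type $u$. For each $1\le k\le h$, take one node of type $e_k+h^{-1/2}e_0$ and $\lceil\sqrt h/\tau\rceil$ nodes of type $\tau e_k$. Let $L'$ be $L$ with the first two rows exchanged. As $\tau\to0$,
\[
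S_\tau:=L^TL=(L')^TL'\to S_0=I+(e_0+u)(e_0+u)^T,
\]
whose eigenvalues are $1$ and $3$.

Let $Q$ be the reflection of Lemma~\ref{lem:swap}. It commutes with $S_0$, exchanges $e_0$ and $u$, and sends $e_k$ to $e_k+h^{-1/2}(e_0-u)$. So it fixes $e_k+h^{-1/2}e_0$. Thus $L'Q$ agrees with $L$, except that the rows $\tau e_k$ become $\tau Qe_k$. These rows have total squared norm tending to zero.

The matrices $V=LS_\tau^{-1/2}$ and $V'=L'S_\tau^{-1/2}Q$ are orthonormal bases for the two models, and $\|V-V'\|\to0$ as $\tau\to0$. The directions of corresponding rows have the same limit, except at the nodes of type $\tau e_k$. There the limits are the directions of $S_0^{-1/2}e_k$ and $S_0^{-1/2}Qe_k$. The first vector has norm at least $1/\sqrt3$, and the difference has norm $\sqrt{2/h}$. So the two directions are at most $2\sqrt{6/h}<5/\sqrt h$ apart. For small $\tau$, the normalized rows of $VV^T$ and $V'(V')^T$ therefore differ by at most $5/\sqrt h$.

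For topic models, let $T$ be $L$ with its columns scaled to sum to one. This does not change the column space. The column sums of $L$ tend to $1+\sqrt h$ for column $0$ and to $1+\sqrt h+h^{-1/2}$ for the others. Hence $\cond(T^TT)\le3(1+1/h)^2+o(1)\le4$.
\end{proof}

\end{document}
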